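# One Step Is Enough: Universal Graph Prediction with Length-One Walks and an Optimal Sampling Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tichelman, Huang, Kim and Ceylan (2026) prove that their random-walk model Wander approximates the Bayes-optimal predictor on connected graphs with at most $n$ nodes. Their theorem needs walks of length $n$, an unspecified number of walks, and idealized injective modules. We prove that with three layers, *walks of length one* suffice. The result holds for the architecture as implemented, covers disconnected graphs, and needs only polynomially many walks. With six layers and $m\le n^2$ relation types, $O(n^2m\log n)$ sampled steps suffice, and no depth or walk length improves this order. The third layer cannot be dispensed with. At depth two, the least sufficient walk length is exactly $n$, and at that length the number of walks must be exponential in $n$.

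## 1 Introduction

A random-walk model learns about a graph from the walks it samples. Its cost is governed by the number of layers $L$, the walk length $S$, and the number $K$ of walks per layer. Early universality theorems for such models take $S$ so large that one walk covers the graph (Kim et al., 2025a,b). Tichelman et al. (2026) lower the requirement to $S\ge n$ for Wander, by combining many walks over two layers.

Their theorem is restricted to connected graphs and gives no explicit bound on $K$. It also assumes an aggregation step that is injective on multisets, whereas the implemented model takes a weighted mean. The authors note that the implementation is not covered. Two questions remain: *is the implemented model universal, and how much walking does universality require?*

**Table 1.** Guarantees for walks with a uniformly random start. The number $m\ge3$ of relation types, the number of classes (at least two) and the failure probability (at most $1/4$) are fixed.

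| | $L$ | $S$ | $K$ | Disconnected graphs | Modules |
|---|---|---|---|---|---|
| Tichelman et al. (2026) | 2 | $n$ | finite | no | idealized |
| This paper | 2 | $n$ (necessary) | $2^{\Theta(n)}$ | no | implemented |
| This paper | 3 | $1$ | $O(n^5)$ | yes | implemented |
| This paper | 6 | $1$ | $\Theta(n^2\log n)$ | yes | implemented |

We answer both questions through three contributions, summarized in Table 1.

**(1) Universality with single steps.** The implemented architecture, with sufficiently wide feed-forward blocks, is universal for all $L\ge3$ and $S\ge1$. It is also universal in the original regime $L=2$, $S\ge n$ (Theorem 1).

**(2) An exponential separation between depths two and three.** Whatever the modules, two layers need $S\ge n$ in general, and they need $K=\exp(\Omega(n^2/S))$ walks (Theorem 4).

**(3) The optimal sampling budget.** For $m\le n^2$, the least total number $LKS$ of sampled steps is $\Theta(n^2m\log n)$. It is attained with $S=1$ and $L=6$, the depth of the pretrained model (Corollary 3 and Theorem 5).

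## 2 Related work

**Universality from random walks.** Micali and Zhu (2016) reconstruct a ball in a graph from the distribution of anonymous walks whose length is linear in its number of edges. The guarantees of Kim et al. (2025a,b) and Chen et al. (2024) use walks that cover the graph. Ito et al. (2025) use logarithmically many full depth-first searches on connected graphs of bounded degree. The closest work is Tichelman et al. (2026). We take from them the plan of extracting identifiers from sampling noise and then collecting the identified edges. Their identifiers are raw counts, which a mean does not retain, and they carry each edge to each node along a walk.

**Random features and global readouts.** Message passing becomes universal when it is given random node features and a global readout (Puny et al., 2020; Abboud et al., 2021). Gonon et al. (2026) prove this for a concrete architecture and measurable targets, and Nerem et al. (2026) establish limits across graph sizes. These models receive the full edge list and external random features, and Wander receives neither. We show that one of its relation states can act as a virtual node in the sense of Gilmer et al. (2017).

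**Proof techniques.** Our bound on identifier collisions adapts the antichain argument of Erdős (1945). We reduce the hidden dimension by a generic projection, as in Dym and Gortler (2022). The two-layer lower bound compares two covers of one graph, an idea going back to Angluin (1980). The budget lower bound is a second-moment argument; Nguyen (2026) uses one for a different reconstruction problem on walks.

## 3 Preliminaries

**Inputs.** Fix $n,m,b\ge1$. A graph $G=(V,E,R,X,Y)$ has at most $n$ nodes, at most $m$ relation types, and edges $E\subseteq V\times R\times V$, with loops allowed. It has $d_X\le b$ real features per node and partial labels from $d_Y\le b$ classes. We assume that every node and every relation type lies on an edge, as the sampler assumption of Tichelman et al. also requires.

A query $q$ is either a link query $(h_q,r_q,?)$ or a label query, which is a set $V_q$ of unlabeled nodes. Its *output indices* are the nodes $t\in V$ in the first case, and the pairs $(v,c)\in V_q\times[d_Y]$ in the second. An *input* is a pair $(G,q)$. Once nodes and relations are numbered, the inputs form a finite disjoint union of Euclidean spaces with coordinate $X$.

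**Targets.** A *target* on a set $\mathcal D$ of inputs assigns a value $f(G,q)_o\in[0,1]$ to each output index $o$. For label queries, the values at each node sum to one over the classes. We require $f(G,q)_o=f(G',q')_{o'}$ whenever a relabeling of nodes, relations, features and classes maps $G$ to $G'$, maps $o$ to $o'$ and, for link queries, maps $q$ to $q'$.

For a prior $p$ over isomorphism classes of fully labeled graphs, the Bayes-optimal predictor $M_p^\star$ returns the posterior probabilities of the queried edges or labels. It is a target (Tichelman et al., 2026, Section 4). Those authors work with *admissible* priors, a class defined by positive continuous feature densities on compatible compact domains. It contains all featureless priors. We use only the following fact from their Appendix C.2: for an admissible prior, the inputs in the support form a compact set on which $M_p^\star$ is continuous.

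An architecture is a *universal graph prior approximator* if, for every admissible $p$ and all $\epsilon,\delta>0$, some parameters and some $K$ give error below $\epsilon$ with probability above $1-\delta$ on every connected input in the support. We measure error in the maximum norm.

**Random walks.** A walk is a sequence $(v_0,r_1^{\alpha_1},v_1,\dots,r_S^{\alpha_S},v_S)$, where $\alpha_j=\pm1$ says whether the $j$-th edge is crossed forward or backward. The $LK$ walks of a forward pass are independent and identically distributed. A *traversal* is a walk of length one, so each edge has two traversals.

For a node $u$, let $T_u^+$ be the traversals that start at $u$, excluding backward loops. Let $T_u^-$ be those that end at $u$, excluding forward loops. For a relation $r$, let $T_r^+$ and $T_r^-$ be its forward and backward traversals. All these sets are nonempty.

We describe a sampler by four positive lower bounds on probabilities, valid on all inputs under consideration:

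- $\rho$: the first step is any prescribed traversal.
- $\kappa_V$: the first step lies in any prescribed $T_u^+$.
- $\kappa_R$: the first step lies in any prescribed $T_r^+$.
- $\beta$ (used only at depth two): the walk starts at any prescribed node and crosses any prescribed edge within $n$ steps.

One may always take $\kappa_V=\kappa_R=\rho$. Assumption (A1) of Tichelman et al. bounds from below the probability of every non-backtracking prefix. It therefore gives $\rho>0$, and also $\beta>0$ when $S\ge n$ and the graph is connected.

**Standard samplers.** The implemented transition rule moves to a uniform neighbor, ignoring edge directions and avoiding the preceding node when possible. It then picks a uniform traversal to that neighbor. A *standard sampler* applies this rule after one of three starts:

- with probability $\lambda_V$, a uniform node;
- with probability $\lambda_R$, the forward traversal of a uniform edge of a uniform relation;
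- otherwise, the query head or, for label queries, a uniform query node or a uniform labeled node.

It is *balanced* if $\lambda_V,\lambda_R\ge1/3$. These are the proportions that Wander uses for link prediction.

## 4 Methodology

We recall the *implemented model* from Appendix A of Tichelman et al. (2026).

**Internal representation.** Each node has a token in $\mathbb R^d$ for each of $C=d_X+d_Y+1$ channels: one per feature, one per class, and one for structure. Feature tokens are initialized by a two-layer MLP of the feature value. Label tokens use three embeddings, for positive, negative and unknown. Structure tokens use an embedding of the node's position relative to $h_q$, which is constant for label queries.

Each element of $R\cup\{\mathtt{start}\}$ also has a state in $\mathbb R^d$, and these states are initially equal. We put $r_0=\mathtt{start}$ in every walk.

**Single layer.** A layer performs three updates. Every attention, GRU and feed-forward block is residual and is preceded by RMSNorm.

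1. The tokens of each node attend to one another, with four heads and rotary position embeddings (RoPE). The channel order is random and common to all nodes.
2. In each channel, tokens attend to the context nodes and then pass through a SwiGLU feed-forward block. For label queries, the context nodes are the labeled nodes.
3. The model samples $K$ walks. In channel $i$, position $j$ of a walk is recorded as a sum of linear images of the token $(v_j,i)$ and of the state of $r_j$, together with embeddings of $\alpha_j$, $\mathbf 1_{v_j=h_q}$, $\mathbf 1_{r_j=r_q}$ and the anonymous indices of $v_j$ and $r_j$. Anonymous indices give the order of first appearance in the walk. A bidirectional GRU and a SwiGLU block process each sequence. Linear maps then produce a proposal and a confidence for the token $(v_j,i)$. In the structure channel they produce a separate pair for $r_j$. Each state is incremented by the softmax-weighted mean of its proposals.

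**Readout.** A two-layer MLP maps each label token to a class logit. Another maps the sum of the structure token of $t$ and the state of $r_q$ to a link logit. Softmax and the sigmoid turn logits into probabilities.

We use the usual conventions. MLPs have biases and a continuous non-polynomial activation, GRUs start from zero, and the first RoPE plane turns by one radian per position. The inner widths of the MLPs and SwiGLU blocks are free.

**Generalized models.** Our lower bounds apply to a larger class. A *generalized model* has the same data flow and records the same information, but each module may be any measurable function of what it reads. In particular, a new state may be any function of the old state and the multiset of its proposals. This includes the idealized modules (A2)–(A5) of Tichelman et al.

## 5 Theoretical analysis of Wander

This section states the results. The proofs are in Appendix A.

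**Universality.** For $J\ge1$, put
$$
\zeta_J=\binom n2(2\kappa_VK)^{-J/2}+\binom m2(2\kappa_RK)^{-J/2}.
$$

**Theorem 1.** *Let $f$ be a continuous target on a compact set $\mathcal D$ of inputs, and let $\epsilon>0$ and $K\ge1$. In each of the following cases there is an implemented model, of hidden dimension $d=O(nb+L)$, that on every input in $\mathcal D$ has error below $\epsilon$ with probability at least $1-\delta$.*

*(a) $L\ge3$ and $S\ge1$, with $\delta=2Ln^2m\,e^{-\rho K}+\zeta_{L-2}$.*

*(b) $L=2$, $S\ge n$ and all graphs in $\mathcal D$ are connected, with $\delta=2n^2m\,e^{-\rho K}+n^3m\,e^{-\beta K}+\zeta_1$.*

In case (a), the first $L-2$ layers name each node by the proportion of departures among the first steps that touch it. Relations are named similarly. Every walk both writes to and reads from the state of $\mathtt{start}$. One further layer can therefore collect all named edges in that state, and the last layer can deliver them to every node.

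**Corollary 2.** *Under (A1) alone, the implemented model is a universal graph prior approximator if $L\ge3$ and $S\ge1$, or if $L=2$ and $S\ge n$. For $L\ge3$, the guarantee includes disconnected inputs. For $L\ge3$, it also extends to arbitrary priors if the probability is taken over both the walks and an input drawn from a fixed distribution.*

**Sampling budget.** For standard samplers the bounds become explicit.

**Corollary 3.** *For a balanced sampler, the following budgets give failure probability at most $\delta\in(0,1)$ in Theorem 1.*

*(i) For $L=3$ and $S=1$: $K=O\big((n^5+m^5)/\delta^2\big)$.*

*(ii) For $L=6$ and $S=1$: any*
$$
K\ge\max\Big\{6n^2m\ln\frac{24n^2m}{\delta},\ \frac{3(n^2+m^2)}{\sqrt\delta}\Big\}.
$$

*(iii) For $L=2$, $S=n$ and connected graphs: $K=O\big(3^nnm\ln(2nm/\delta)+(n^5+m^5)/\delta^2\big)$.*

*For fixed $m$ and $\delta$, the same orders in $n$ hold when $\lambda_V=1$.*

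**Limits of two layers.** A model *resolves* a prior if it has error below $1/2$ with probability above $3/4$ on every connected input in the support. A universal architecture must be able to resolve every admissible prior.

**Theorem 4.** *Let $b\ge2$. For each statement below there is a featureless prior such that every two-layer generalized model resolving it obeys the stated bound.*

*(a) If $n\ge2$, $m\ge3$ and the sampler is standard with $\lambda_R=0$, then $S\ge n$.*

*(b) If $n\ge6$, $m\ge1$ and the sampler is standard, then $K>\frac18\exp\big(n^2/(2048\,S)\big)$.*

The sampler with $\lambda_V=1$ satisfies (A1). Part (a) thus shows that the length $n$ in the original theorem cannot be lowered, even by one, without adding a layer. By part (b), two layers with polynomially many walks need $S=\Omega(n^2/\log n)$. The graphs used in (b) are cubic, and this length is within a logarithmic factor of the $O(n^2)$ bound on their cover time for simple random walk (Aleliunas et al., 1979).

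**Optimality.** The last result holds at every depth and every walk length.

**Theorem 5.** *Let $n\ge3$, $b\ge2$ and $F=m(n-1)(n-2)$. There is a featureless prior such that every generalized model resolving it with a standard sampler satisfies*
$$
LKS>\frac{F}{48}\ln\frac F4 .
$$

For $m\le n^2$ and fixed $\delta<1/4$, this matches Corollary 3(ii) up to a constant factor.

## 6 Conclusion

Universality of Wander requires neither long walks, nor connectivity, nor injective aggregation. A third layer reduces the necessary walk length from $n$ to one, and the number of walks from exponential to polynomial. Six layers attain the optimal sampling budget.

These are statements about expressivity. As in the original theorem, the parameters depend on $K$, and we bound neither the weights nor the feed-forward widths. Both theorems also require that a walk can start at any node, which the implemented node-classification sampler does not guarantee. We do not know the optimal budget at depths three to five.

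## References

- R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
- R. Aleliunas, R. Karp, R. Lipton, L. Lovász, C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. FOCS, 1979.
- D. Angluin. Local and global properties in networks of processors. STOC, 1980.
- D. Chen, T. H. Schulz, K. Borgwardt. Learning long range dependencies on graphs via random walks. arXiv:2406.03386, 2024.
- N. Dym, S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. Preprint, 2022.
- P. Erdős. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. 51, 1945.
- J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, G. Dahl. Neural message passing for quantum chemistry. ICML, 2017.
- L. Gonon, T. Meyer-Brandis, N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
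- M. Ito, D. Koutra, J. Wiens. Random search neural networks for efficient and expressive graph learning. NeurIPS, 2025.
- J. Kim, O. Zaghen, A. Suleymanzade, Y. Ryou, S. Hong. Revisiting random walks for learning on graphs. ICLR, 2025a.
- J. Kim, X. Huang, K. Olejniczak, K. Min, M. Bronstein, S. Hong, İ. İ. Ceylan. Flock: A knowledge graph foundation model via learning on random walks. arXiv:2510.01510, 2025b.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks 6, 1993.
- S. Micali, Z. A. Zhu. Reconstructing Markov processes from independent and anonymous experiments. Discrete Appl. Math. 200, 2016.
- R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- T.-M. Nguyen. Graph reconstruction from the colours observed along a random walk. arXiv:2612.09407, 2026.
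- O. Puny, H. Ben-Hamu, Y. Lipman. Global attention improves graph networks generalization. Preprint, 2020.
- L. Tichelman, X. Huang, J. Kim, İ. İ. Ceylan. To learn is to wander: Learning across graphs and tasks with random walks. arXiv:2610.06694, 2026.

## A Theoretical analysis

### A.1 Universality

A *run* consists of an input, a channel order and $LK$ walks. Its *pattern* is all of this except the feature matrix $X$. There are finitely many patterns.

**Ideal models.** We first isolate operations that the implemented blocks can approximate. In an *ideal model*, each state has $k$ real fields. A token initially holds the one-hot type of its channel and a *value*. This value is the feature in a feature channel, $+1$, $-1$ or $0$ in a label channel, and $0$ in the structure channel. All other fields start at zero. A layer performs the following operations in order.

- **(O1)** Intra-node attention with RoPE, with affine query, key and value maps and no normalization.
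- **(O2)** Addition to each token of a continuous function of that token.
- **(O3)** A walk update of radius $w\ge2$. The record $y_j\in\mathbb R^{k'}$ at position $j$ contains the constant $1$, selected fields of the token and of the relation state, $\alpha_j$, the two query indicators, and the anonymous index of $v_j$. Outside the walk, $y_j=0$. Proposals are continuous functions of $(y_{j-w},\dots,y_{j+w})$. A rule reading only the constants and anonymous indices in this window may discard a proposal. Each state is incremented by the plain mean of its remaining proposals.

The logits are continuous functions of the tokens that the readout uses. Note that the window reveals whether $j=0$, $j=1$ or $j\ge2$, and which of its steps are loops. Functions defined only on closed sets are extended continuously by Tietze's theorem.

**Lemma 6 (Realizing ideal models).** *Let $Z$ be a compact set of runs on which every state that receives proposals keeps at least one. For every $\epsilon>0$, some implemented model with $d=O(k+wk')$ agrees with the ideal model to within $\epsilon$ on $Z$.*

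*Proof.* For each pattern, the output is a finite composition of continuous maps applied to $X$. Locally uniform convergence of continuous maps is preserved by composition. It therefore suffices to make the following four replacements in turn, each a locally uniform approximation. We set the output of the context attention to zero. Tokens and relation states use disjoint coordinates, so the link head can ignore the state of $r_q$.

*Discarding.* Give kept proposals confidence $\Gamma$ and discarded ones confidence $0$. As $\Gamma\to\infty$, the softmax mean tends to the mean of the kept proposals. For fixed $\Gamma$, the confidence depends on entries with finitely many values, so it extends to a continuous function of the window.

*Continuous functions.* Suppose for now that each block receives $y=(1,x)$, where $x$ is its unnormalized input. A SwiGLU block computes $W_3(\mathrm{SiLU}(W_1y)\odot W_2y)$. If $W_2y$ is the all-ones vector, this is an arbitrary one-hidden-layer network with biases and activation SiLU. For any continuous non-polynomial activation, such networks approximate every continuous function uniformly on compact sets (Leshno et al., 1993). The same theorem covers the input MLP and the heads.

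*Windows.* With a constant reset gate and a saturating update gate, a GRU tends to the recurrence $h_j=\tanh(Wy_j+Uh_{j-1})$, for any $W$ and $U$. Split its state into blocks and take
$$
h_j^{0}=\tanh(\gamma y_j),\qquad h_j^{s}=\tanh(h_{j-1}^{s-1})\quad(1\le s\le w).
$$
Then $\gamma^{-1}h_j^s\to y_{j-s}$ as $\gamma\to0$. The backward GRU gives $y_{j+s}$ in the same way. These vectors are written to unused coordinates, where the next SwiGLU block reads them.

*Normalization.* Reserve one coordinate of every token for a constant $\Lambda$, set at initialization and copied into every record. No update changes it, and the output maps ignore it. With gain $(1,\Lambda,\dots,\Lambda)/\sqrt d$ and stabilizing constant $\epsilon_0\ge0$, RMSNorm maps $(\Lambda,x)$ to
$$
\frac{\Lambda}{\sqrt{\Lambda^2+\|x\|_2^2+d\epsilon_0}}\,(1,x).
$$
As $\Lambda\to\infty$, this tends locally uniformly to $(1,x)$, as supposed above. ∎

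Next we show that means are enough to break symmetries. Call a layer *covering* if every traversal is the first step of one of its walks. For a node or relation $x$, let $c_x^\pm$ count the first steps of layer $l$ that lie in $T_x^\pm$. In a covering layer both counts are positive, and we put
$$
\iota_l(x)=\frac{c_x^+}{c_x^++c_x^-}.
$$

**Lemma 7 (Identifiers from means).** *In a covering layer, (O3) can write $\iota_l(u)$ to every token of each node $u$, and $\iota_l(r)$ to the state of each $r\in R$. If $x\ne y$ are two nodes or two relations, and $\kappa$ is $\kappa_V$ or $\kappa_R$ accordingly, then*
$$
\Pr[\text{layer } l\text{ is covering and }\iota_l(x)=\iota_l(y)]\le(2\kappa K)^{-1/2}.
$$

*Proof.* Discard all proposals at positions $j\ge2$. Position $0$ proposes $0$ to its token if the first step is a backward loop, and $1$ otherwise. Position $1$ proposes $0$ to its token, and this proposal is discarded if the first step is a loop. Position $1$ proposes $\mathbf 1_{\alpha_1=1}$ to $r_1$, and position $0$ proposes $0$ to $\mathtt{start}$. The resulting means are the stated ratios.

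Let $\mu$ be the law of the first step. The sets $T_x^+$ and $T_y^+$ are disjoint and each has mass at least $\kappa$. Hence
$$
\mu=\kappa\,\mu(\cdot\mid T_x^+)+\kappa\,\mu(\cdot\mid T_y^+)+(1-2\kappa)\mu'
$$
for some probability measure $\mu'$. We can thus generate the first steps as follows. Declare each walk *free* with probability $2\kappa$, and draw the other first steps from $\mu'$. For each free walk, draw one candidate from $\mu(\cdot\mid T_x^+)$ and one from $\mu(\cdot\mid T_y^+)$, and choose between them with a fair coin.

Condition on everything except the coins. Let $U$ be the number of free walks, and let $A$ be the uniformly random set of those that choose $T_x^+$. Adding a walk to $A$ raises $c_x^+$ by one and lowers $c_y^+$ by one. Since $T_x^+\cap T_x^-=T_y^+\cap T_y^-=\emptyset$, it cannot raise $c_x^-$ or lower $c_y^-$. So if $A\subsetneq A'$ both give covering layers, then $\iota_l(x)-\iota_l(y)$ is strictly larger for $A'$.

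The sets $A$ that give the event in the lemma therefore form an antichain. By Sperner's theorem, its conditional probability is at most $2^{-U}\binom{U}{\lfloor U/2\rfloor}\le(U+1)^{-1/2}$. Finally, $U\sim\mathrm{Bin}(K,2\kappa)$, so
$$
\mathbb E(U+1)^{-1/2}\le\Big(\mathbb E\frac1{U+1}\Big)^{1/2}=\Big(\frac{1-(1-2\kappa)^{K+1}}{2\kappa(K+1)}\Big)^{1/2}\le(2\kappa K)^{-1/2}.\qquad∎
$$

Only the structure channel writes to $\mathtt{start}$, so the node attributes must be moved into that channel. Let the *offset* $s(i)\in\{-2b,\dots,2b\}$ be the position of the structure channel minus that of channel $i$. Offsets are the same at all nodes.

**Lemma 8 (Collecting node attributes).** *Using (O1) and (O2) in layer 1 and (O1) in layer 2, each token $(v,i)$ can store $s(i)$ and a vector $\bar x(v)$ of dimension $O(b)$. This vector determines the offset, type and value of every token of $v$. For a fixed pattern it is affine in $X$.*

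*Proof.* In layer 1, use two heads whose value map is the indicator of the structure token. The first has zero scores and returns $1/C$. The second works in the first RoPE plane. Its query is constant and its key is nonzero only at the structure token, chosen so that the score of that token is $\sin s(i)$. It returns
$$
\frac{e^{\sin s(i)}}{e^{\sin s(i)}+C-1}.
$$
If $C=1$ then $s(i)=0$. Otherwise the two outputs determine $\sin s(i)$, and hence $s(i)$, because the irrationality of $\pi$ makes the sine injective on the integers.

These outputs take finitely many values. So (O2) can write $s(i)$, together with a vector that has one slot per possible offset, holds the token's type and value in slot $s(i)$, and is zero elsewhere. In layer 2, attention with zero scores returns the mean $\bar x(v)$ of these vectors. It has exactly $C$ nonzero slots, and multiplying by $C$ recovers their contents. ∎

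**Good runs.** Put $J=L-2$ in case (a) of Theorem 1 and $J=1$ in case (b), and let $\iota=(\iota_1,\dots,\iota_J)$. A run is *good* if the first $J$ layers are covering, $\iota$ is injective on $V$ and on $R$, and the following holds.

- In case (a), the last two layers are covering.
- In case (b), for every node $t$ and edge $e$, some second-layer walk starts at $t$ and crosses $e$ within $n$ steps.

Goodness depends only on the pattern. There are at most $2n^2m$ traversals and $n^3m$ node–edge pairs, and the layers are independent. By Lemma 7 and a union bound, a run is good with probability at least $1-\delta$, with $\delta$ as in Theorem 1.

Identifiers lie in a fixed finite set $I$, since their entries are fractions in $[0,1]$ with denominator at most $K$. For a traversal $\tau=(u,r^\alpha,v)$, let $\varphi(\tau)$ be a vector with one block for each element of $I^3\times\{\pm1\}$. The block indexed by $(\iota(u),\iota(r),\iota(v),\alpha)$ is
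$$
\big(1,\ \mathbf 1_{u=h_q},\ \mathbf 1_{v=h_q},\ \mathbf 1_{r=r_q},\ \bar x(u),\ \bar x(v)\big),
$$
and all other blocks are zero. For a node $t$, define $\Phi_t$ as follows.

- In case (a), $\Phi_t$ is the mean of $\varphi$ over the first steps of layer $L-1$. It does not depend on $t$.
- In case (b), sum $\varphi$ over the first $n$ steps of a walk, and let $\Phi_t$ be the mean of this sum over the second-layer walks starting at $t$.

**Lemma 9 (Low-dimensional graph codes).** *There is a linear map $\Pi$ into $\mathbb R^{2nb+1}$ with the following property. Put $\Psi(t,i)=(\Pi\Phi_t,\iota(t),s(i))$. Suppose two good runs, on inputs $(G,q)$ and $(G',q')$ with the same kind of query, have tokens with $\Psi(t,i)=\Psi'(t',i')$. Then a relabeling maps $G$ to $G'$, maps $(t,i)$ to $(t',i')$ and, for link queries, maps $q$ to $q'$.*

*Proof.* For a fixed pattern and node, $\Phi_t$ is affine in the at most $nb$ entries of $X$. All differences $\Phi_t-\Phi'_{t'}$ therefore lie in a finite union of subspaces of dimension at most $2nb+1$. Almost every linear map into $\mathbb R^{2nb+1}$ is injective on each of these subspaces. Let $\Pi$ be such a map. The hypothesis then gives $\Phi_t=\Phi'_{t'}$.

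In a good run, distinct traversals occupy distinct blocks. Moreover, $\Phi_t$ is a positive combination of vectors $\varphi(\tau)$ that includes a traversal of every edge. Its nonzero blocks thus list exactly the edges, with nodes and relations named by their identifiers. Every node and relation appears, since each lies on an edge. Dividing a block by its first entry recovers the query indicators and the vectors $\bar x$ of both endpoints. By Lemma 8, matching nodes and relations with equal identifiers, and channels with equal offsets, gives the required relabeling. ∎

**Proof of Theorem 1.** We build an ideal model in which every unspecified update is zero. Lemma 8 supplies offsets and attributes, and Lemma 7 supplies identifiers in layers $1,\dots,J$.

In case (a), take $w=2$. In layer $L-1\ge2$, position $0$ of the structure channel proposes $\Pi\varphi(\tau)$ to $\mathtt{start}$, where $\tau$ is the first step. By linearity, $\mathtt{start}$ receives $\Pi\Phi_t$. In layer $L$, position $0$ of each channel proposes this vector to its token, and the other token proposals are discarded. In a good run every node starts a walk in this layer, so every token receives the vector. Here $k,k'=O(nb+L)$.

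In case (b), take $w=\max(n,2)$. In layer 2, position $0$ of each channel proposes to its token the sum of $\Pi\varphi$ over the first $n$ steps. The other token proposals are discarded. Each token of $t$ then receives $\Pi\Phi_t$. Here $k=O(nb)$ and $k'=O(b)$.

In both cases, the final token $(t,i)$ of a good run contains $\Psi(t,i)$. Fix $0<\gamma<\epsilon/(2b)$ and define the desired logits by
$$
g=\ln(f+\gamma)\ \text{ for label queries},\qquad g=\ln\frac{f+\gamma}{1-f+\gamma}\ \text{ for link queries}.
$$
They give the probabilities $(f+\gamma)/(1+d_Y\gamma)$ and $(f+\gamma)/(1+2\gamma)$, both within $b\gamma<\epsilon/2$ of $f$.

Let $Z$ be the compact set of good runs with input in $\mathcal D$. For each kind of query, regard $g$ and $\Psi$ as continuous functions of a run in $Z$ and an output index. By Lemma 9 and the invariance of targets, $g$ is constant on the fibers of $\Psi$. A continuous map from a compact space onto a Hausdorff space is a quotient map. Hence $g=\hat g\circ\Psi$ for a continuous $\hat g$, which we take as the head.

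The ideal model has error below $\epsilon/2$ on $Z$. Lemma 6 gives an implemented model with $d=O(nb+L)$ and error below $\epsilon$ on $Z$. On each input in $\mathcal D$, the run lies in $Z$ with probability at least $1-\delta$. ∎

**Proof of Corollary 2.** Under (A1), the failure probabilities in Theorem 1 tend to zero as $K\to\infty$. For an admissible prior, apply the theorem to $M_p^\star$ on its support, restricted to connected inputs if $L=2$. For an arbitrary prior, $M_p^\star$ is a measurable target. By Lusin's theorem, it is continuous on a compact set of inputs of probability above $1-\delta/2$. Apply Theorem 1(a) on that set with failure probability at most $\delta/2$. ∎

**Proof of Corollary 3.** A balanced sampler starts at a given node by the first rule with probability at least $1/(3n)$. A node has at most $n$ neighbors, with at most $2m$ traversals to each. A backward loop is chosen with probability at most $1/2$. We may therefore take
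$$
\rho=\frac1{6n^2m},\qquad \kappa_V=\frac1{6n},\qquad\kappa_R=\frac1{3m}.
$$
Then $\zeta_1=O\big((n^{5/2}+m^{5/2})/\sqrt K\big)$, which gives (i). For (ii), the failure probability is at most
$$
12n^2m\,e^{-K/(6n^2m)}+\frac{9(n^2+m^2)^2}{2K^2},
$$
and each term is at most $\delta/2$.

For (iii), follow a shortest path from $t$ to an endpoint of $e$ nearest to $t$, and then cross $e$. This walk is non-backtracking and has at most $n$ steps. Every node is a neighbor of at most three nodes of a shortest path, so the numbers of neighbors along the path sum to at most $3n$. Since $x\le3^{x/3}$ for positive integers $x$, their product is at most $3^n$. We may thus take $\beta=3^{-n}/(6nm)$.

If $\lambda_V=1$, the same $\rho$, $\kappa_V$ and $\beta$ remain valid, with $\kappa_R=\rho$. For fixed $m$ and $\delta$, the relation term in $\zeta_J$ then requires only $K=O(n^2)$. ∎

### A.2 Lower bounds

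Each prior below is uniform on two featureless graphs $G^\star$ and $H^\star$ with two classes. The two graphs are non-isomorphic even without their labels, and all nodes of $G^\star$ have the same class. An observation keeps all edges and hides each label independently with probability $1/2$.

We consider observations $G$ and $H$ with the query $\{v\}$, in which all visible labels equal $1$. The Bayes-optimal probability that $v$ has class $1$ will be one on $G$ and zero on $H$. If a model resolves the prior, its output for $(v,1)$ exceeds $1/2$ with probability above $3/4$ on $G$ and below $1/4$ on $H$. Therefore
$$
d_{\mathrm{TV}}(\text{output on }G,\ \text{output on }H)>\tfrac12. \tag{1}
$$
All couplings use the same channel order in both runs. For label queries, the model depends on the edges only through the walks.

**Proof of Theorem 4(a).** Take a directed path $u_1,\dots,u_n$ whose edges have relation $r$. In $G^\star$, add a loop at $u_n$ with a new relation $r'$. In $H^\star$, add two loops at $u_n$, with new relations $r'$ and $r''$, and let $v=u_1$ be the only node of class $2$. Reveal all labels except that of $v$.

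Suppose $S\le n-1$. The two graphs have the same neighbor sets and $\lambda_R=0$. Replacing $r''$ by $r'$ thus turns a sampled walk on $H$ into a sampled walk on $G$, and we couple the runs in this way.

After a loop, the transition rule forces the walk down the path towards $u_1$. A walk of length $S$ therefore contains at most one loop, so coupled walks have the same anonymous indices. All relation states are initially equal, so the first-layer records agree. After layer 1, the runs agree on all tokens and on the states of $r$ and $\mathtt{start}$.

A walk that visits $u_1$ and crosses a loop has at least $n$ steps. The second-layer walks through $v$ thus read only states on which the runs agree. The outputs at $v$ coincide, contradicting (1). ∎

**Proof of Theorem 4(b).** Let $\ell=2k+1\ge3$ be the largest odd integer with $2\ell\le n$, so that $n\le4k+5$. The nodes are the pairs $(x,y)$ with *column* $x\in\{-k,\dots,k\}$ and $y\in\{0,1\}$. Join $(x,0)$ to $(x,1)$, and join $(x,y)$ to $(x+1,y)$ for $x<k$. Add *closing edges* from $(k,y)$ to $(-k,y)$ in $G^\star$, and from $(k,y)$ to $(-k,1-y)$ in $H^\star$. There is one relation, and every edge is present in both directions.

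Thus $G^\star$ is a prism containing an odd cycle, and $H^\star$ is a bipartite Möbius ladder. Label $H^\star$ by the parity of $x+y$. Let $v=(0,0)$, and reveal only the label of $v'=(0,1)$.

*Coupling.* A walk is specified by its start, its signs $\alpha_j$, and its moves, each of which is left, right or across a rung. These data have the same law in both graphs, and we use the same data in both runs. Let $\sigma_j\in\{-1,0,1\}$ be the horizontal component of move $j$, with $\sigma_0=0$, and let $D_j=\sigma_1+\dots+\sigma_j$. Put $a=\lfloor k/4\rfloor$, and call a walk *short* if $|D_j|\le a$ for all $j$. We claim that the outputs agree if all $2K$ walks are short.

A short walk spans at most $2a+1<\ell$ columns. In either graph, two of its positions are at the same node exactly when their values of $D$ agree and an even number of rung moves separates them. So coupled walks have the same anonymous indices.

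Call the columns in $[-2a,2a]$ *central*. A short walk that meets a central column stays within $2a$ columns of it. Since $4a\le k$, it uses no closing edge and is the same walk in both graphs. Every other walk avoids $v'$, and all nodes other than $v'$ carry equal tokens before the first walk update. Hence all first-layer records agree.

After layer 1, the runs therefore agree on all relation states, including $\mathtt{start}$, and on all tokens in central columns. The only context node is central, so this agreement survives the first two updates of layer 2. A short walk through $v$ stays in central columns, so the final tokens of $v$ agree. This proves the claim.

*Short walks are likely.* After a horizontal move, the walk continues in the same direction or takes a rung, each with probability $1/2$. At the start and after a rung, the next move is symmetric. Thus $\mathbb E[\sigma_{j+1}\mid\sigma_0,\dots,\sigma_j]=\sigma_j/2$, and $W_j=D_j+\sigma_j$ is a martingale. Its increments $2\sigma_{j+1}-\sigma_j$ have absolute value at most $2$, since the walk never reverses a move.

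When $|D_j|$ first reaches $a+1$, we have $|W_j|=a+2\ge(k+5)/4>n/16$. By the maximal form of the Azuma–Hoeffding inequality, a walk fails to be short with probability at most
$$
2\exp\Big(-\frac{(n/16)^2}{8S}\Big)=2\exp\Big(-\frac{n^2}{2048\,S}\Big).
$$
A union bound over the $2K$ walks and (1) give $4K\exp(-n^2/(2048\,S))>1/2$. ∎

**Proof of Theorem 5.** Let $G^\star$ have $n$ nodes, $m$ relations, and all edges other than loops. Fix a node $v$, and let $E'$ be the set of the $F$ edges not incident to $v$. For $e\in E'$, delete $e$ and let $v$ be the only node of class $2$. The resulting graphs are all isomorphic, and $H^\star$ is their isomorphism class. Let $G$ and $H_e$ be the observations that reveal every label except that of $v$. The argument for (1) also applies with $H$ replaced by $H_e$ for a uniformly random $e\in E'$. Put $B=LKS$ and $N=n(n-1)$.

*Generating the walks.* Give each unordered pair of nodes an independent stream of uniform samples from the edges joining it. Give each relation an independent stream of uniform samples from its edges. A relation start reads the next entry of the stream of the chosen relation. Every other step chooses a neighbor and reads the next entry of the stream of that pair.

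The graphs $G$ and $H_e$ have the same neighbor sets. In all of them, the walks are therefore the same function of the streams and of independent randomness. Only the two streams that can contain $e$ have a different law on $H_e$.

*Few entries are read.* On $H_e$, the relation stream of $e$ is read at most $B/m$ times in expectation. On $G$, by symmetry, the pair of $e$ is crossed at most $B/\binom{n-1}2=2mB/F$ times in expectation. The probability of any node sequence of a walk on $H_e$ is at most $N/(N-1)\le2$ times its probability on $G$, because only a relation start can alter it. So on $H_e$, the pair stream of $e$ is read at most $4mB/F$ times in expectation.

Put $t_1=\lfloor32mB/F\rfloor$ and $t_2=\lfloor8B/m\rfloor$. By Markov's inequality, with probability at least $3/4$ the run on $H_e$ reads at most $t_1$ entries of the pair stream of $e$ and at most $t_2$ entries of its relation stream.

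Let $Q$ be the law of the streams on $G$, and let $A_e$ be the event that $e$ is absent from these two prefixes. Under $Q(\cdot\mid A_e)$, the two prefixes and all other streams have the same joint law as on $H_e$. The walks generated from $Q(\cdot\mid A_e)$ are thus within total variation distance $1/4$ of the walks on $H_e$.

*Second moment.* Using $1-x\ge\exp(-2x)$ for $0\le x\le1/2$, and $mN\ge F$, we get
$$
Q(A_e)=\Big(1-\frac1{2m}\Big)^{t_1}\Big(1-\frac1N\Big)^{t_2}\ge\exp(-48B/F).
$$
For $e\ne e'$ we have $Q(A_e\cap A_{e'})\le Q(A_e)Q(A_{e'})$. Indeed, distinct streams are independent, and in a shared stream each entry contributes a factor $1-2x\le(1-x)^2$, with $x=1/(2m)$ or $x=1/N$.

The uniform mixture of the measures $Q(\cdot\mid A_e)$ has density
$$
\frac1F\sum_{e\in E'}\frac{\mathbf 1_{A_e}}{Q(A_e)}
$$
with respect to $Q$. This density has mean one and variance at most $\exp(48B/F)/F$. By the Cauchy–Schwarz inequality and (1),
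$$
\frac12<\frac14+\frac12\sqrt{\frac{\exp(48B/F)}{F}}.
$$
Hence $\exp(48B/F)>F/4$, which is the stated bound. ∎
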